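\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\score}{\operatorname{score}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Unstructured Fixed-Budget Best-Arm Identification:\\
A Formula with Abstention, and None Without}
\author{Claude}
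\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error exponents of fixed-budget best-arm identification in its standard form: $K$ unit-variance Gaussian arms, arbitrary means, and policies that are consistent on every instance. The optimal exponents are known for two arms, and a formula for general $K$ has been sought for a decade. We show that the existence of such a formula depends on whether the learner may abstain.
With any positive abstention budget, we describe all attainable exponents by a single-letter condition. Already for three arms, they can be strictly larger than the forced-decision exponents.
Our main result is that without abstention no formula exists. For some fixed $K$ and $M$, the best exponent that a consistent policy can guarantee on $M$ given instances is not definable in any o-minimal structure. It therefore has no finite expression in terms of arithmetic, exponentials, logarithms and optimization over real variables. Whether it exceeds one is undecidable. When $K$ and $M$ vary, approximating it to inverse-polynomial accuracy is PSPACE-complete.
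\end{abstract}

\section{Introduction}

\subsection{Problem Overview and Motivation}

In \emph{fixed-budget best-arm identification} (FB-BAI), a learner spends $T$ samples on $K$ arms and then names the arm that it believes has the largest mean \cite{ABM10,KKS13}. The error probability of a reasonable policy decays exponentially in $T$. The basic question is which exponents are possible.

The analogous fixed-confidence question was answered by a finite-dimensional max-min formula \cite{Che59,GK16}. For a fixed budget and two Gaussian arms, uniform sampling is optimal on every instance \cite{KCG16}. With more arms, no policy is optimal everywhere \cite{Deg23,Gol26}, so the goal becomes a description of the tradeoff between instances. Komiyama, Tsuchiya and Honda \cite{KTH22} gave a single-letter bound on this tradeoff. They expressed the true minimax rate only as a limit of optimization problems of growing dimension.

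Huang, Hou and Tan \cite{HHT26a} recently allowed the learner to \emph{abstain} with probability at most $\alpha$. Under a continuous prior, they obtained an explicit exponent for the undetected error as $\alpha\downarrow0$. In the frequentist setting, they proved for two arms that abstention changes only lower-order terms.

We show that the frequentist picture is very different with more arms. With abstention, the single-letter bound is exact. Without abstention, no finite formula is exact, so the limit in \cite{KTH22} cannot be removed.

\subsection{Problem Formulation and Optimal Exponents}

A pull of arm $a\in[K]$ returns an independent $\cN(\mu_a,1)$ reward. Let $\cD$ be the set of all $\mu\in\R^K$ with a unique largest coordinate $a^\star(\mu)$. Let $\Gamma(\mu)$ be the difference between the two largest coordinates.

\paragraph{Policies and Error Exponents.}
A policy $\pi$ specifies, for each budget $T$, an adaptive sampling rule and an output $\hat a_T\in[K]\cup\{?\}$, where $?$ denotes abstention. Both may be randomized. Its \emph{exponent} at $\mu\in\cD$ is
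\[
 E_\pi(\mu):=\liminf_{T\to\infty}-\frac1T\log\PP_\mu\bigl(\hat a_T\notin\{a^\star(\mu),?\}\bigr).
\]
The policy is \emph{consistent} if the probability in this display tends to zero for every $\mu\in\cD$. It is \emph{regular} if $E_\pi\ge c\,\Gamma^2$ on $\cD$ for some $c>0$. Since uniform sampling has exponent $\Gamma^2/(4K)$, a regular policy is within a constant factor of it on all instances.

\paragraph{The Tradeoff between Instances.}
For $\alpha\in[0,1)$, let $\Pi(\alpha)$ be the class of consistent policies such that $\sup_{\mu\in\R^K}\PP_\mu(\hat a_T=?)\le\alpha$ for all large $T$. Let $\Lambda\subset\cD$ be a set of $M$ instances that do not all have the same best arm. Define
\[
 R_\alpha(\Lambda):=\sup_{\pi\in\Pi(\alpha)}\ \min_{\lambda\in\Lambda}E_\pi(\lambda).
\]
The set $\Lambda$ only records where exponents are measured. The learner has no promise that $\mu\in\Lambda$. Any description of the attainable exponents determines $R_\alpha$.

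\subsection{Main Contributions and Results}

We first solve the problem with abstention. For every $K$ and $\alpha\in(0,1)$, we characterize all attainable exponent functions (Corollary~\ref{cor:region}). In particular,
\begin{equation}\label{eq:formula}
 R_\alpha(\Lambda)=\inf_{x\in\cD}\ \max_{w\in\Delta_K}\ \min_{\lambda\in\Lambda:\,a^\star(\lambda)\ne a^\star(x)}\ \frac12\sum_{a=1}^Kw_a(x_a-\lambda_a)^2,
\end{equation}
where $\Delta_K$ is the probability simplex. A three-arm example has $R_\alpha>R_0$, so abstention can improve the leading frequentist exponent.

Our main results concern forced decisions.
\begin{itemize}
\item For some fixed $K$ and $M$, the function $R_0$ has no finite formula, and it is undecidable whether $R_0(\Lambda)>1$ (Theorem~\ref{thm:noformula}). Neither statement needs a complexity assumption.
\item Approximating $R_0$ to inverse-polynomial accuracy is PSPACE-complete (Theorem~\ref{thm:pspace}). The algorithm comes from a characterization of $R_0$ as a limit of game values (Theorem~\ref{thm:game}).
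\end{itemize}
Both results remain true if only regular policies are allowed. The instances in the proofs are engineered, and $K$ is large. We do not exclude formulas for particular criteria, such as the minimax rate relative to the sum of inverse squared gaps.

\subsection{Related work}

\paragraph{Fixed-Budget Best-Arm Identification.}
Elimination algorithms \cite{ABM10,KKS13} are minimax optimal up to constants in the exponent \cite{CL16}. Qin \cite{Qin22} asked whether an instance-optimal policy exists. Negative answers were given by Degenne \cite{Deg23} and Goldberger \cite{Gol26}. These results leave open whether the tradeoff has a formula. The expression in \eqref{eq:formula} is a form of the bound $R^{\rm go}$ of \cite{KTH22}; see also \cite{Deg23}. Our Theorem~\ref{thm:game} adapts the batching argument of \cite{KTH22} to the consistency requirement.

\paragraph{Active Hypothesis Testing.}
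When the truth is known to lie in a finite set, Nitinawarat, Atia and Veeravalli \cite{NAV13} bound the optimal adaptive exponent. Vijayan \cite{Vij25} identifies it with the value of a differential game, and uses a numerical scheme to refute a conjecture of \cite{KTH22}. That scheme becomes intractable as the number of hypotheses grows. Our setting differs in that a consistent policy must also name the best arm of every instance outside the finite set.

\paragraph{Abstention and Erasure.}
The tradeoff between erasures and undetected errors goes back to Forney \cite{For68}. Kartik, Nayyar and Mitra \cite{KNM19} find the exponent for finitely many hypotheses when an inconclusive decision is allowed. Bayesian BAI with abstention is studied in \cite{HHT26a,HHT26b}. Our algorithm follows the estimate-then-confirm principle of \cite{Che59,YI79}.

\paragraph{Impossibility of Finite Formulas.}
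Undecidability has been used to exclude finite-letter capacity formulas for channels with memory by Agarwal \cite{Aga18}, who credits the idea to Tsitsiklis; see also \cite{WCP11}. PSPACE-hardness for such channels appears in \cite{Aga17}. Those reductions compute with a hidden state, which independent Gaussian rewards do not have. Our construction borrows the idea of computing with piecewise-constant dynamics \cite{AMP95}, the encoding of Diophantine equations by matrix products \cite{SS78}, and the use of online learning for approachability \cite{Bla56,ABH11}.

\section{Algorithm and Error Analysis}

\subsection{The Algorithm \textsc{Estimate-and-Confirm}}

A function $E:\cD\to[0,\infty)$ satisfies the \emph{one-shot condition} if, for every $x\in\cD$, there is $w\in\Delta_K$ such that
\begin{equation}\label{eq:oneshot}
 \frac12\sum_aw_a(x_a-\lambda_a)^2\ge E(\lambda)\qquad\text{whenever }a^\star(\lambda)\ne a^\star(x).
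\end{equation}
The admissible $w$ form a compact convex set, and this set has a closed graph over $\cD$. Its element $w(x)$ of least Euclidean norm is therefore a Borel function of $x$. The algorithm has three steps.
\begin{enumerate}
\item Pull each arm $\lceil\sqrt T\rceil$ times. Let $\hat x$ be the vector of sample means.
\item Put $T':=T-K\lceil\sqrt T\rceil-K$. Pull arm $a$ another $n_a:=\lceil w_a(\hat x)T'\rceil$ times, and let $\bar X_a$ be the mean of the new rewards.
\item Abstain if $\sum_{a:n_a>0}n_a(\bar X_a-\hat x_a)^2>T^{3/4}$. Otherwise recommend $a^\star(\hat x)$.
\end{enumerate}

\subsection{Upper Bound Analysis}

\begin{theorem}[Upper Bound with Abstention]\label{thm:upper}
If $E$ satisfies the one-shot condition, the algorithm belongs to $\Pi(\alpha)$ for every $\alpha\in(0,1)$, and its exponent is at least $E$ on all of $\cD$.
\end{theorem}

\begin{proof}
Under any $\mu$, the statistic in Step 3 has mean at most $K+K\sqrt T$. The abstention probability is thus at most $2KT^{-1/4}$. Consistency holds because $\hat x\to\mu$ in probability. If an undetected error occurs under $\lambda$, then \eqref{eq:oneshot} and the triangle inequality give
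\[
 \Bigl(\sum_{a:n_a>0}n_a(\bar X_a-\lambda_a)^2\Bigr)^{1/2}\ge\sqrt{2T'E(\lambda)}-T^{3/8}.
\]
Given $\hat x$, the sum on the left is chi-squared with at most $K$ degrees of freedom. This event has probability at most $\exp(-TE(\lambda)+o(T))$.
\end{proof}

\section{Lower Bounds}

Both lower bounds on the error probability use the following standard argument. We write $A_t$ and $X_t$ for the arm and reward at time $t$.

\begin{lemma}[Change of Measure]\label{lem:com}
Let $\widetilde\PP$ be the law of the experiment when the $t$th reward is $\cN(x_t,1)$, where $x_t$ is a function of $A_1,\dots,A_t$ that is bounded uniformly in $t$ and $T$. Suppose that, along a sequence of budgets, $\widetilde\PP(B_T)$ is bounded away from zero and $\sum_t(x_t-\lambda_{A_t})^2\le cT+O(1)$ on $B_T$. Then $\PP_\lambda(B_T)\ge\exp(-cT/2-O(\sqrt T))$ along that sequence.
\end{lemma}

\begin{proof}
The log-likelihood ratio of $\widetilde\PP$ to $\PP_\lambda$ is $\frac12\sum_t(x_t-\lambda_{A_t})^2+\sum_t(x_t-\lambda_{A_t})(X_t-x_t)$. Under $\widetilde\PP$, the second sum is a martingale with variance $O(T)$. By Chebyshev's inequality, it is $O(\sqrt T)$ on a subset of $B_T$ of probability at least $\widetilde\PP(B_T)/2$.
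\end{proof}

\subsection{Frequentist BAI with Abstention}

\begin{theorem}[Lower Bound with Abstention]\label{thm:lower}
If $\alpha<1$ and $\pi\in\Pi(\alpha)$, then $E_\pi$ satisfies the one-shot condition.
\end{theorem}

\begin{proof}
Fix $x\in\cD$. The event $B_T:=\{\hat a_T=a^\star(x)\}$ has $\PP_x(B_T)\ge1-\alpha-o(1)$. Along a subsequence, the conditional law of the sampling proportions given $B_T$ converges weakly. Take $w$ in the support of the limit. Intersect $B_T$ with the event that the proportions lie in a small neighborhood of $w$, and apply Lemma~\ref{lem:com} with $\widetilde\PP=\PP_x$. When $a^\star(\lambda)\ne a^\star(x)$, the event $B_T$ is an undetected error under $\lambda$. Shrinking the neighborhood gives \eqref{eq:oneshot}.
\end{proof}

\begin{corollary}[The Exponent Region with Abstention]\label{cor:region}
Let $\alpha\in(0,1)$. Some $\pi\in\Pi(\alpha)$ has $E_\pi\ge E$ if and only if $E$ satisfies the one-shot condition. Taking $E$ constant on $\Lambda$ and zero elsewhere gives \eqref{eq:formula}.
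\end{corollary}

\subsection{Frequentist BAI without Abstention}

The algorithm above abstains when later rewards contradict earlier ones. A forced-decision learner must give an answer on such histories. The next game describes them.

\begin{definition}[Retraction Game]
Nature announces $\bar x\in\R^K$ and an arm $\bar a$ that maximizes $\bar x_a$. In each round $t=1,\dots,n$, the learner picks an arm $a_t$ and Nature replies with $x_t\in\R$. After seeing any $a_t$, Nature may \emph{retract} its announcement. Until it does, it must reply $x_t=\bar x_{a_t}$. The \emph{cost} of $\lambda\in\Lambda$ is
\[
 Z_\lambda:=\sum_{t=1}^n(x_t-\lambda_{a_t})^2.
\]
The final answer is $\bar a$ if Nature never retracts, and is chosen by the learner otherwise. The learner's payoff is the least cost of an instance in $\Lambda$ for which the answer is wrong. Let $W_n$ be the value of this game.
\end{definition}

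\begin{theorem}[Limit Characterization]\label{thm:game}
For every $n>K$,
\[
 \frac{W_n}{2n}\le R_0(\Lambda)\le\frac{W_n}{2(n-K)}.
\]
Moreover, the supremum defining $R_0$ is unchanged if it is restricted to regular policies.
\end{theorem}

The proof is in Appendix~\ref{app:game}.

\begin{example}[Abstention Improves the Exponent for Three Arms]
Let $\Lambda=\{e_1,e_2,e_3\}$ be the unit vectors of $\R^3$. For every $\alpha\in(0,1)$,
\[
 R_0(\Lambda)\le\frac18-\frac1{162}<\frac18\le R_\alpha(\Lambda).
\]
To see this, note that a reply $\frac12-d$ to arm $a$ costs $\frac14+d^2+d$ for $e_a$, and $\frac14+d^2-d$ for the other two instances.

In \eqref{eq:formula}, suppose $a^\star(x)=1$. If $x_1\ge\frac12$, take $w=e_1$. Otherwise $x_a=\frac12-d_a$ with $d_a>0$, and we take $w_1=0$ and $w_2d_2=w_3d_3$. This gives $R_\alpha\ge\frac18$.

In the game, let $3$ divide $n$. Nature retracts at once and replies $\frac12-d$, with $d=\frac19$, for $2n/3$ rounds. Relabel the arms so that their counts are $n_1\ge n_2\ge n_3$, and put $d':=3d(n_2-n_3)/n\le d$. From then on, Nature replies $\frac12+d'$ to arm $2$ and $\frac12-d'$ to the others. Both $e_2$ and $e_3$ end with cost at most $n(\frac14+d^2)-dn_1\le n(\frac14-\frac1{81})$. Now let $n\to\infty$ in Theorem~\ref{thm:game}.
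\end{example}

\section{Impossibility of a Formula without Abstention}

An expansion of the real field is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals \cite{vdD98}. The real field with the exponential function is o-minimal \cite{Wil96}. Its definable functions include every finite expression built from real constants, arithmetic, $\exp$, $\log$, case distinctions, and suprema and infima over finitely many real variables. Formula \eqref{eq:formula} and the fixed-confidence formula of \cite{GK16} are of this kind.

\begin{theorem}[No Finite Formula]\label{thm:noformula}
There are integers $K$ and $M$ such that, for sets $\Lambda$ of $M$ instances with $K$ arms:
\begin{enumerate}
\item[(i)] $R_0$, as a function of the $KM$ means, is not definable in any o-minimal expansion of the real field;
\item[(ii)] no algorithm decides, given rational means, whether $R_0(\Lambda)>1$.
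\end{enumerate}
\end{theorem}

Theorem~\ref{thm:game} shows that $R_0$ can still be approximated. The next result determines the complexity of doing so.

\begin{theorem}[Complexity of Approximation]\label{thm:pspace}
The following promise problem is PSPACE-complete. The input is an integer $k$ in unary, a rational number $r$, and a set $\Lambda$ with rational means in $[-k,k]$. The task is to distinguish $R_0(\Lambda)\le r$ from $R_0(\Lambda)\ge r+1/k$.
\end{theorem}

Both theorems rest on the fact that Gaussian bandits can simulate every game of the following type.

\begin{definition}[Score Game]
A score game consists of finitely many \emph{moves} $(u_k,b_k)\in\R^d\times\R^d$ and a function $g(y)=\max_{i\in[I]}\min_{j\in[J]}\ell_{ij}(y)$, where the $\ell_{ij}$ are linear forms. Play starts at $y_0=0$. In round $t$, the learner picks a move $k$, Nature replies with $x_t\in\R$, and
\[
 y_t:=y_{t-1}+u_k+x_tb_k,\qquad \score_t:=g(y_t)+\sum_{s\le t}x_s^2.
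\]
The game is \emph{safe} if Nature can keep $\score_t\le0$ forever using replies in $[-1,1]$. It is \emph{$\varepsilon$-winnable} if, for infinitely many $n$, the learner can force $\score_t\ge\varepsilon n$ at some $t\le n$ against arbitrary real replies. For rational data, its \emph{size} is the least integer that bounds $d$, $I$, $J$, the number of moves, the absolute values of the data, and their least common denominator.
\end{definition}

\begin{theorem}[Embedding]\label{thm:embed}
From a score game of size $s$, one can compute in time $\poly(s)$ a set $\Lambda$ of rational instances, with means bounded by $\poly(s)$, such that:
\begin{enumerate}
\item[(a)] if the game is safe, then $R_0(\Lambda)\le1$;
\item[(b)] if it is $\varepsilon$-winnable for some $\varepsilon\in(0,1]$, then $R_0(\Lambda)\ge1+\varepsilon^2/\poly(s)$.
\end{enumerate}
The numbers $K$ and $M$ depend only on $I$, $J$ and the number of moves.
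\end{theorem}

The proof is in Appendix~\ref{app:embed}. Each form $\ell_{ij}$ is stored as a weighted average of the costs $Z_\lambda$. Further arms let the learner redistribute cost while these averages stay fixed. This turns a positive score into a surplus for all instances but one. Consistency adds a difficulty: if Nature never retracts, it is Nature who dictates the exceptional instance. We therefore add three moves that punish every constant sequence of replies, and arrange for the announced best arm to indicate a punishment that works.

The set $\Lambda$ does not depend on $\varepsilon$. This is essential in Appendix~\ref{app:noformula}, which proves Theorem~\ref{thm:noformula} with margins that have no computable lower bound. Appendix~\ref{app:pspace} proves Theorem~\ref{thm:pspace}.

\begin{remark}[Other Policy Classes and Minimax Rates]
In case (a), Nature retracts at once, so the proof never uses consistency. In case (b), a regular policy suffices. The negative results thus hold for every class of forced-decision policies that contains the regular ones. They also apply to the minimax rate $\sup_\pi\inf_\mu H(\mu)E_\pi(\mu)$ of \cite{KTH22}. Let $H=1$ on $\Lambda$ and $H=C/\Gamma^2$ elsewhere. This rate exceeds one for some $C>0$ exactly when $R_0(\Lambda)>1$. Hence it has no finite formula in $(\Lambda,C)$.
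\end{remark}

\section{Conclusion}

With abstention, the optimal exponents of Gaussian FB-BAI are given by the one-shot condition. Without it, they depend on histories in which the apparent means change over time. These histories form a game that has no finite formula and is PSPACE-complete to approximate. We do not know the smallest $K$ for which Theorem~\ref{thm:noformula} holds, or whether it holds when $\Lambda$ is closed under permutations of the arms.

\appendix

\section{Proof of Theorem~\ref{thm:game}}\label{app:game}

Let $[-k_0,k_0]$ contain all means in $\Lambda$. Clipping Nature's numbers to this interval increases no cost and keeps $\bar a$ a maximizer. Restricting Nature to the interval therefore leaves $W_n$ unchanged, and $W_n\le4k_0^2n$. The value functions given by backward induction are continuous in $\bar x$ and in the costs. Since the learner has finitely many choices, it has a Borel strategy that guarantees $W_n$.

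\paragraph{Achievability.}
Fix $\beta,\rho\in(0,1)$ and $B>k_0$. Pull each arm $\lfloor\beta T/K\rfloor$ times. Use the sample means and their best arm as the announcement $(\bar x,\bar a)$. If $\|\bar x\|_\infty>B$, output $\bar a$.

Otherwise follow the learner's strategy. In round $t$, pull arm $a_t$ exactly $k:=\lfloor(1-\beta)T/n\rfloor$ times, and let $\bar X_t$ be the mean of these rewards. Report the reply $\bar x_{a_t}$ until the first round in which $|\bar X_t-\bar x_{a_t}|>\rho$. In that round report a retraction, and from that round on report $\bar X_t$. Output the answer of the game.

An error under $\lambda\in\Lambda$ implies $\|\bar x\|_\infty>B$ or $Z_\lambda\ge W_n$. In the second case, $(\sum_t(\bar X_t-\lambda_{a_t})^2)^{1/2}\ge\sqrt{W_n}-\rho\sqrt n$. The variable $k\sum_t(\bar X_t-\lambda_{a_t})^2$ is chi-squared with $n$ degrees of freedom. Hence
\[
 E_\pi(\lambda)\ge\min\Bigl\{\frac{\beta(B-k_0)^2}{2K},\ \frac{(1-\beta)(\sqrt{W_n}-\rho\sqrt n)_+^2}{2n}\Bigr\}.
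\]
This is arbitrarily close to $W_n/(2n)$ for small $\beta,\rho$ and large $B$.

For general $\mu\in\cD$, the event $\bar a\ne a^\star(\mu)$ has exponent at least $\beta\Gamma^2/(4K)$. Any other error requires both a retraction and $\|\bar x\|_\infty\le B$. A retraction requires some sample mean to be off by $\rho/2$, which has a positive exponent independent of $\mu$. If $\Gamma>4B$, then $\|\mu\|_\infty-B\ge\Gamma/4$, so $\|\bar x\|_\infty\le B$ has exponent at least $\beta\Gamma^2/(32K)$. The policy is thus regular.

\paragraph{Converse.}
Fix $\pi\in\Pi(0)$ and $\varepsilon>0$. Take a bounded deterministic strategy for Nature that guarantees payoff at most $W_n+\varepsilon$. Raise $\bar x_{\bar a}$ slightly, so that $\bar x\in\cD$ and the guarantee is $W_n+2\varepsilon$.

Divide the pulls of each arm into consecutive blocks of length $k:=\lceil T/(n-K)\rceil$. At most $T/k+K\le n$ blocks are opened. When $\pi$ opens a block, submit its arm as the next round of the game. Draw the rewards of that block with mean equal to Nature's reply. This defines $\widetilde\PP$. After time $T$, complete the game with arbitrary arms.

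If Nature has retracted by time $T$, every answer is wrong for some $\lambda\in\Lambda$ with $Z_\lambda\le W_n+2\varepsilon$. If it has not, this still holds for the answer $\bar a$. On the latter event $\widetilde\PP$ agrees with $\PP_{\bar x}$, and $\PP_{\bar x}(\hat a_T\ne\bar a)\to0$ by consistency. So there is a fixed $\lambda\in\Lambda$ such that, for infinitely many $T$,
\[
 \widetilde\PP\bigl(\hat a_T\ne a^\star(\lambda),\ Z_\lambda\le W_n+2\varepsilon\bigr)\ge1/(2M).
\]
The sum in Lemma~\ref{lem:com} is at most $kZ_\lambda$. Hence $E_\pi(\lambda)\le(W_n+2\varepsilon)/(2(n-K))$. The two bounds meet as $n\to\infty$, which also proves the claim about regular policies. \qed

\section{Proof of Theorem~\ref{thm:embed}}\label{app:embed}

\subsection{Step 1. Three Extra Moves}

Add four coordinates $\varphi,\psi,\tau,\tau'$ and three moves, numbered $1,2,3$. With reply $x$, move $1$ adds $(1,-x,1,1)$ to these coordinates, and move $2$ adds $(-1,-x,1,1)$. Move $3$ changes nothing. Each old move also adds $1$ to $\tau$. Replace $g$ by
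\[
 \max\bigl\{\,8(\varphi-\psi)-\tau,\quad 8(-\varphi-\psi)-\tau,\quad 8(\psi-|\varphi|)-\tau,\quad g-\tau'\,\bigr\}.
\]
The first three terms have indices $i=1,2,3$. By repeating terms, we may assume that $I\ge30$ and that each minimum has $J$ forms.

A winnable game stays winnable, since the learner can ignore the new moves. A safe game stays safe. Nature keeps $\psi=|\varphi|$ with replies $\pm1$ to moves $1$ and $2$, replies $0$ to move $3$, and treats old moves as before.

\subsection{Step 2. The Instances}

Put
\[
 Q:=2I^2+1,\qquad\delta:=1/Q,\qquad D:=Q/I,\qquad N:=24Q^2.
\]
Then $D>60$ and $D^2\delta(1-\delta)=2$. We index the instances by $m\in[M]$. Instances $1,\dots,I$ are \emph{selectors}. The others form disjoint \emph{blocks} $B_c$, one for each $c=(i,j)\in[I]\times[J]$. Each block has $24(Q^2-IQ-I+1)\ge16Q^2$ members.

For $c=(i,j)$, let $p_c\in\Delta_M$ give mass $\delta$ to selector $i$, mass $\delta+\delta^2$ to each other selector, and mass $1/N$ to each member of $B_c$. Let
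\[
 \mathcal K:=\{v\in\R^M:p_c\cdot v=0\text{ for all }c\}.
\]
Write $z_{(1)}\le z_{(2)}$ for the two smallest coordinates of $z\in\R^M$. Then
\begin{equation}\label{eq:sound}
 (1-\delta)z_{(2)}+\delta z_{(1)}\le\max_i\min_jp_{ij}\cdot z.
\end{equation}
Indeed, let $m$ minimize $z_m$. Take $i=m$ if $m$ is a selector, and any $i$ otherwise. Then $p_{ij}(m)\le\delta$ for every $j$.

Partition $[M]$ into $S_1,S_2,S_3$, where $S_2$ and $S_3$ each consist of $8Q^2$ members of every block. Thus $p_c(S_k)=1/3$ for all $c$ and $k$. For each selector $i$, choose $Y_i\subset S_2$ with exactly $Np_c(i)\le24(Q+1)$ members in each $B_c$. An \emph{exchange} $(X,Y)$ is either a pair $(\{i\},Y_i)$, or a pair of singletons from the same block and different parts. In both cases $\one_X-\one_Y\in\mathcal K$.

Let $\mathcal S$ consist of $S_1,S_2,S_3$ and, for each exchange with $X\subset S_k$ and $Y\subset S_l$, the sets $(S_k\setminus X)\cup Y$ and $(S_l\setminus Y)\cup X$. Every set in $\mathcal S$ has mass $1/3$ under every $p_c$.

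\subsection{Step 3. The Arms}

We describe an arm by the vector $h\in\R^M$ of its means under the $M$ instances. Squares of vectors are taken coordinatewise. There are three kinds of arms.

\paragraph{Spike Arms.}
Each instance $m$ has a spike arm. It is $h=De_m$ for a block member, and $h=D(e_m-\one_{[I]}/I)$ for a selector. In the first case $p_c\cdot h^2\le D^2/N\le2$. In the second, since $2\delta\le1/I$,
\[
 p_c\cdot h^2\le\delta(1+\delta)D^2(1-1/I)\le D^2\delta(1-\delta)=2.
\]

\paragraph{Set Arms.}
For each initial segment $S$ of a set in $\mathcal S$, in the order of $[M]$, include the arm $h=3\cdot\one_S-\one$. It satisfies $p_c\cdot h^2=1+3p_c(S)\le2$.

\paragraph{Move Arms.}
Let the integer $L\ge1$ bound all $|\ell_c(u_k)|$ and $|\ell_c(b_k)|$, and put $\eta:=1/(10L)$. For each move $k$ we construct an arm such that, for all $c$,
\[
 p_c\cdot h=\beta_c:=-\eta\ell_c(b_k)/2,\qquad p_c\cdot h^2=2+\eta^2\ell_c(u_k).
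\]
On $S_1$, let $h$ be zero, except that $h=20$ at selector $k$ when $k\le3$. Put $q_c:=p_c(k)<10^{-3}$ if $k\le3$, and $q_c:=0$ otherwise. On $S_2\cap B_c$, let $h$ be the constant $3(\beta_c-20q_c)$. The missing part of the second moment is
\[
 \omega_c:=2+\eta^2\ell_c(u_k)-400q_c-3(\beta_c-20q_c)^2\in[1,3].
\]
By Lagrange's theorem, $12\omega_c=r_1^2+r_2^2+r_3^2+r_4^2$ for some rationals $r_l\in[0,6]$. Exhaustive search finds them in time $\poly(s)$. On $S_3\cap B_c$, use each of the eight values $\pm r_l$ exactly $Q^2$ times. Both moment conditions now hold, so for every real $x$,
\begin{equation}\label{eq:move}
 p_c\cdot(\eta x\one-h)^2-2=\eta^2\bigl(\ell_c(u_k+xb_k)+x^2\bigr).
\end{equation}
Every arm satisfies $\max h-\min h\le D$ and $p_c\cdot h^2\le3$.

\paragraph{Shifts.}
Finally, we add a constant to each arm. The constant is $0$ for move arms $1$ and $2$, and $-\eta/2$ for move arm $3$. It is $-D-5$ for the spike arms of selectors $1,2,3$, and $-5$ for all other arms. This defines $\Lambda$, and all means lie in $[-2D,2D]$.

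The best arm of selector $i\le3$ is move arm $i$. The best arm of every other instance is its own spike arm. Hence the best arms are distinct, and every top-two gap is at least $10$.

Below, replies are measured after subtracting the shift, unless stated otherwise. After $t$ rounds, we write $z_m:=Z_m-2t$ for the \emph{excess cost} of instance $m$. A reply $x$ to arm $h$ adds $(x\one-h)^2-2\cdot\one$ to $z$. The rest of the proof does not use rationality.

\subsection{Step 4. The Safe Case}

Nature retracts at once. It replies $0$ to spike and set arms. To a move arm it replies $\eta x$, where $x$ is the reply of the safe strategy. By \eqref{eq:sound} and \eqref{eq:move}, this maintains $(1-\delta)z_{(2)}+\delta z_{(1)}\le0$. Equivalently,
\begin{equation}\label{eq:invariant}
 z_{(1)}\le-2I^2z_{(2)}.
\end{equation}
Put $\rho:=2-I^{-2}$. Nature continues until the first time $t\le n$ at which $z_{(2)}\ge\rho(n-t)$. If there is no such time, then $z_{(2)}<0$ at the end. Otherwise $z_{(2)}\le\rho(n-t)+O(1)$ at time $t$, because the increments are bounded.

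Let $m_1\ne m_2$ attain $z_{(1)}$ and $z_{(2)}$ at time $t$. From then on, Nature replies $(1-\delta)h_{m_2}+\delta h_{m_1}$ to arm $h$. Each round costs at most $\delta^2D^2=2-\rho$ for $m_2$, and at most $(1-\delta)^2D^2=2+2I^2\rho$ for $m_1$. The final excess of $m_2$ is therefore at most $O(1)$. By \eqref{eq:invariant}, that of $m_1$ is at most zero. Any answer is wrong for one of them, so $W_n\le2n+O(1)$. Theorem~\ref{thm:game} gives (a).

\subsection{Step 5. A Balancing Lemma}

Let $\kappa_m:=1$ for selectors and $\kappa_m:=1/2$ for block members. For $0<\xi\le\delta$, let $\cP$ be the set of $p\in\Delta_M$ such that
\begin{equation}\label{eq:P}
 \sum_{m'\ne m}\kappa_{m'}p_{m'}\ge\delta+\xi\qquad\text{for every }m.
\end{equation}
Recall that $\Var_p(h)=\min_xp\cdot(x\one-h)^2=\sum_{m<m'}p_mp_{m'}(h_m-h_{m'})^2$.

\begin{lemma}[Balancing]\label{lem:balance}
For every $p\in\cP$ and every $v\in\mathcal K$ with $\|v\|_\infty\le\xi/(80IM)$, some arm satisfies $\Var_p(h)\ge2+|p\cdot v|$.
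\end{lemma}

\begin{proof}
Suppose first that some $p_m\ge1/12$, and take the spike arm of $m$. Since $(1-1/I)^2\ge3/4$, we have $(h_m-h_{m'})^2\ge D^2(1+\kappa_{m'})/2$ for all $m'\ne m$. With $u:=1-p_m\in[\delta+\xi,11/12]$, this gives
\[
 \Var_p(h)\ge D^2(1-u)(u+\delta+\xi)/2.
\]
The right side is concave in $u$, and exceeds $2\delta D^2$ at $u=11/12$. Its minimum is therefore $D^2(\delta+\xi)(1-\delta-\xi)\ge2+\xi$, which suffices.

Now suppose that all $p_m<1/12$. Put $\vartheta:=\max_{S\in\mathcal S}p(S)-1/3\in[0,1]$. Then $p(S_k)\ge1/3-2\vartheta$ for each $k$, so $|p(X)-p(Y)|\le3\vartheta$ for every exchange. It follows that masses within one block differ by at most $6\vartheta$. The vector
\[
 v':=v-\sum_{i\in[I]}v_i(e_i-\one_{Y_i})
\]
belongs to $\mathcal K$ and vanishes on the selectors. It therefore sums to zero on each block. Since $\|v'\|_\infty\le(I+1)\|v\|_\infty$,
\[
 |p\cdot v|\le\bigl(3I+6(I+1)M\bigr)\vartheta\|v\|_\infty\le10IM\vartheta\|v\|_\infty\le\vartheta/8.
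\]
The set arm of $S$ has variance $2+9(p(S)-\frac13)(\frac23-p(S))$. If the maximizing set has mass at most $1/2$, its variance is at least $2+\vartheta$. Otherwise one of its initial segments has mass in $[5/12,1/2]$, and variance at least $2+1/8$.
\end{proof}

\subsection{Step 6. The Winnable Case}

Fix a large $n$ for which the learner can force $\score_t\ge\varepsilon n$. As in Appendix~\ref{app:game}, restrict Nature's actual replies and announcement to $[-2D,2D]$. Put
\[
 \gamma:=\eta^4\varepsilon n/100,\qquad V:=32D^2n,\qquad\xi:=\gamma/(4VQ^2).
\]
Note that $\xi\le\delta$ and that $\xi$ does not depend on $n$. We give a strategy for the retraction game with
\[
 n_*:=2n+\lceil240IMVQ^2/\xi\rceil\le\poly(s)\,n/\varepsilon
\]
rounds. Let $\bar m$ be the instance whose best arm is $\bar a$, if there is one.

\paragraph{Phase 1: Obtaining a Surplus.}
Let $n_1$ be the largest even integer not exceeding $\eta^2\varepsilon n/4$. Then $\eta^2n_1/16\ge\gamma$ for large $n$. Let $\eta x_1,\eta x_2,\eta x_3$ be the announced replies to move arms $1,2,3$. Including shifts, the announced values are $\eta x_1$, $\eta x_2$ and $\eta(x_3-\frac12)$. The learner plays $n_1$ rounds as follows. The stated conclusions assume that Nature does not retract.
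\begin{itemize}
\item If $|x_3|\ge1/4$, it pulls move arm $3$. By \eqref{eq:move}, $p_c\cdot z\ge\gamma$ for all $c$. In the remaining cases, $|x_3|<1/4$.
\item If $\bar a$ is not one of move arms $1,2,3$, it pulls $\bar a$. The announced value of $\bar a$ is at least $-1$, so the reply is at least $4$ after subtracting the shift. As $p_c\cdot h\le\sqrt3$, each round adds at least $(4-\sqrt3)^2-2>1$ to every $p_c\cdot z$.
\item If $\bar a$ is move arm $i\in\{1,2\}$, it pulls $\bar a$. Here $x_i>-3/4$, so the $i$th term of Step 1 grows by at least $1$ per round.
\item If $\bar a$ is move arm $3$, it alternates between move arms $1$ and $2$. Here $x_1,x_2<-1/4$, so the third term of Step 1 ends at a value of at least $n_1$.
\end{itemize}
If Nature retracts during these rounds, the learner then plays the winning strategy of the score game from $y=0$, dividing replies by $\eta$. It stops when the score reaches $\varepsilon n$. By \eqref{eq:move}, some $i$ then has $p_{ij}\cdot z\ge\eta^2\varepsilon n-2n_1\ge\gamma$ for all $j$.

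In every case, Phase 1 takes at most $2n$ rounds. It ends with $\|z\|_\infty\le V$ and with a selector $i$ such that $\min_jp_{ij}\cdot z\ge\gamma$. If Nature has not retracted, then either $i=\bar m$, or $p_c\cdot z\ge\gamma$ for all $c$.

\paragraph{Phase 2: Redistributing the Surplus.}
Put $H:=0$ if all $p_c\cdot z\ge\gamma$, and $H:=2VQ^2$ otherwise. Let
\[
 z^0:=\gamma\one+H(\delta\one-e_i).
\]
Then $p_{ij}\cdot z^0=\gamma$, and $p_{i'j}\cdot z^0=\gamma-H\delta^2$ for $i'\ne i$. Thus $0\le p_c\cdot(z-z^0)\le3V$ for every $c$. Adding a constant in $[0,5V]$ on each block gives a vector $z^*\ge z^0$ with $z^*-z\in\mathcal K$ and $\|z^*-z\|_\infty\le3VQ^2$.

Let $n_2$ be the number of remaining rounds, and put $v:=(z^*-z)/n_2$. By the choice of $n_*$, Lemma~\ref{lem:balance} applies to $v$. In each remaining round $t$, let $l_t$ be the increment of $z$ minus $v$. These vectors are bounded independently of $n$.

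We use online gradient descent \cite[Theorem 1]{Zin03}. Given a compact convex set and any bounded sequence $(l_t)$, it chooses points $p^t$ of the set from the earlier vectors so that, for every $n'$ and every $p$ in the set,
\[
 \sum_{t\le n'}p\cdot l_t\ge\sum_{t\le n'}p^t\cdot l_t-O(\sqrt{n'}).
\]
Let $\cP^0\supset\cP$ be defined by imposing \eqref{eq:P} only for $m=\bar m$, with $\cP^0:=\Delta_M$ if there is no $\bar m$. The learner runs this method on $\cP^0$ while the announcement stands, and restarts it on $\cP$ after a retraction.

If $p^t\in\cP$, the learner pulls the arm from Lemma~\ref{lem:balance}. Then $p^t\cdot l_t\ge0$ for every reply. If $p^t\in\cP^0\setminus\cP$, then \eqref{eq:P} fails for some $m\ne\bar m$, so $p^t_m>1-4\delta>1/2$. Under instance $m$, the best arm exceeds arm $\bar a$ by at least $10$, while in the announcement it does not exceed $\bar a$. For one of these two arms, the announced value differs from its mean under $m$ by at least $5$. The learner pulls that arm. Unless Nature retracts in this round, $p^t\cdot l_t\ge25/2-3>0$.

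The round of retraction contributes $O(1)$. Since $\sum_tl_t=z^{\rm final}-z^*$, we obtain
\begin{equation}\label{eq:final}
 p\cdot z^{\rm final}\ge p\cdot z^0-O(\sqrt n)
\end{equation}
for all $p\in\cP$. If Nature never retracts, this holds for all $p\in\cP^0$.

\paragraph{The Payoff.}
Suppose that Nature never retracts. Every $m\ne\bar m$ has $e_m\in\cP^0$. It also has $z^0_m\ge\gamma$, because $H=0$ or $i=\bar m$. By \eqref{eq:final}, every instance for which $\bar a$ is wrong has final excess at least $\gamma-O(\sqrt n)$.

Suppose that Nature retracts, and consider any two instances. If they are $i$ and $m$, take $p=(1-\delta-\xi)e_m+(\delta+\xi)e_i$. Otherwise let $p$ be uniform on the two. In both cases $p\in\cP$ and $p\cdot z^0\ge\gamma-H\xi\ge\gamma/2$. Hence the second smallest final excess is at least $\gamma/2-O(\sqrt n)$. The learner answers with the best arm of the instance of least cost.

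Thus $W_{n_*}\ge2n_*+\gamma/4$ for large $n$. Theorem~\ref{thm:game} gives $R_0(\Lambda)\ge1+\gamma/(8n_*)$, which is (b). \qed

\section{Proof of Theorem~\ref{thm:noformula}}\label{app:noformula}

We construct a score game in which the learner runs a computation. Each move reduces the score by one. Nature must follow a function $F$ of the state, and its squared replies refund this amount only when the computation is correct. All norms and distances in this appendix are $\ell_1$.

\subsection{Step 1. From Diophantine Equations to Matrix Products}

By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat93}, there is an integer polynomial $P(s,X_1,\dots,X_k)$ such that
\[
 S:=\{s\in\mathbb N:P(s,X)=0\text{ for some }X\in\mathbb N^k\}
\]
is undecidable, where $\mathbb N$ includes zero. Identify the polynomials in $X$ of degree at most $2\deg P$ with $\R^d$, with the constant term as first coordinate. Let $\mathcal A$ consist of the identity and the $k$ substitutions $X_l\mapsto X_l+1$. Scale each substitution by a positive rational so that its operator norm is at most one. For real $s$, put
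\[
 f_s:=\frac{1-2P(s,\cdot)^2}{1+\|1-2P(s,\cdot)^2\|}\in\R^d.
\]
For $r\in\R^d$, define
\[
 \cV(r):=\sup\bigl\{\max\{0,(A_q\cdots A_1r)_1\}:q\ge0,\ A_1,\dots,A_q\in\mathcal A\bigr\}.
\]
This function is $1$-Lipschitz, subadditive and positively homogeneous. It satisfies $\cV(Ar)\le\cV(r)$ for $A\in\mathcal A$. The number $(A_q\cdots A_1f_s)_1$ is a positive multiple of $1-2P(s,X)^2$, where $X$ counts the substitutions used. Hence, for $s\in\mathbb N$, we have $\cV(f_s)>0$ exactly when $s\in S$.

\subsection{Step 2. The Score Game}

Consider four vertices with successors $0^+=1$, $1^+=2$, $2^+=3$ and $3^+=1$. The learner controls
\[
 \theta=(m_0,m_1,m_2,m_3;r_1,r_2,r_3)\in\R^4\times(\R^d)^3.
\]
The \emph{source move} adds $1$ to $m_0$ and $f_s/2$ to $r_1$. An \emph{edge move from $v$} subtracts $1$ from $m_v$, adds $1$ to $m_{v^+}$, and adds one of $0,\pm e_1,\dots,\pm e_d$ to the register $r_{v^{++}}$. Every move changes $\theta$ by at most $3$ in norm.

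Let $\cH_v$ be the set of $\theta$ with the following properties for some $t\ge0$:
\begin{itemize}
\item $m_v=m_{v^+}=t$, the other two masses vanish, and all registers have norm at most $t$;
\item if $v\ne0$, then $r_{v^+}=Ar_v$ for some $A\in\mathcal A$.
\end{itemize}
Put $\cH:=\bigcup_v\cH_v$. With $m^{(1)}\ge m^{(2)}$ denoting the two largest masses, define
\[
 F(\theta):=\max\Bigl\{m^{(1)},\ \frac{m^{(1)}+m^{(2)}}2+\frac{\dist(\theta,\cH)}{12}\Bigr\},\qquad
 G(\theta):=\frac{\bigl((r_1)_1-251\dist(\theta,\cH_3)\bigr)_+}{3000}.
\]
The game has two more coordinates, $y$ and $\tau$. Every move adds Nature's reply to $y$ and adds $1$ to $\tau$. Let
\[
 g:=G(\theta)+3|y-F(\theta)|-\tau.
\]
Each $\cH_v$ is a finite union of rational polyhedral cones. By linear programming duality, the distance to such a cone is a maximum of finitely many rational linear forms. Maxima of minima of such forms are closed under sums, rational multiples, maxima and minima. So $g$ has the required form. Only the source move depends on $s$.

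\subsection{Step 3. The Game Is Winnable When $s\in S$}

Choose $A_1,\dots,A_q$ with $(A_q\cdots A_1f_s)_1>0$. By inserting identities, make $q$ a positive multiple of $3$. Let $t$ be any positive integer for which all vectors $f^l:=tA_l\cdots A_1f_s$, $0\le l\le q$, are integral. Their norms are at most $t$.

The learner makes $2t$ source moves. It then traverses edges from the vertices $0,1,2,3,1,2,\dots$, using $2t$ moves each time. Number these traversals from zero. Traversal $l$ erases its writable register in its first half, and writes $f^{l+1}$ there in its second half. Each midpoint then lies in $\cH$. The path ends at the midpoint of traversal $q$, after $n=(2q+3)t$ moves. There $\theta\in\cH_3$ and $r_1=f^q$. Hence $G=\varepsilon_0n$ at the end, with $\varepsilon_0>0$ independent of $t$.

At $j\le t$ moves from a midpoint, $m^{(1)}-m^{(2)}=2j$ and $\dist(\theta,\cH)\le3j$. After $j$ source moves, $m^{(1)}-m^{(2)}=j$ and $\dist(\theta,\cH)\le3j/2$. So $F=m^{(1)}$ along the whole path. Its increments $\sigma$ equal $\pm1$, and are constant on each of $2q+2$ consecutive runs.

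Let $d_j$ be the value of $y-F(\theta)$ at the end of run $j$. Sum the inequality $x^2-1\ge2\sigma(x-\sigma)$ over the first $j$ runs. The score at the end of run $j$ is then at least
\[
 G(\theta)+|d_j|-4\sum_{i<j}|d_i|.
\]
Let $P_*$ be the largest of these scores, and recall that $G\ge0$. Induction gives $P_*+4\sum_{i\le j}|d_i|\le5^jP_*$. The last run then gives $\varepsilon_0n\le5^{2q+1}P_*$. The game is thus $\varepsilon$-winnable with $\varepsilon=5^{-2q-1}\varepsilon_0$.

\subsection{Step 4. The Game Is Safe When $s\in\mathbb N\setminus S$}

Here $\cV(f_s)=0$. For each vertex $v$, define the open set
\[
 U_v:=\Bigl\{\theta:m_v-\max_{w\ne v}m_w>\dist(\theta,\cH)/6\Bigr\},
\]
and let $\bar U_v$ be defined by the weak inequality. We have $F=m_v$ on $U_v$. Outside $\bigcup_vU_v$, the function $F$ equals the second term in its definition.

\begin{lemma}[Potential]\label{lem:potential}
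There is a $250$-Lipschitz function $\Phi\ge3000\,G$ with $\Phi(0)=0$ and the following property. Within $U_v$, it is nonincreasing along every move that changes $m_v$.
\end{lemma}

\begin{proof}
Let $\Phi_0:=\cV(r_1)$. For $v\ne0$, let
\[
 \Phi_v:=\min\{\cV(r_v),\ \cV(r_{v^+})+\chi_v\},\qquad
 \chi_v:=m_v-m_{v^+}+3\sum_{w\notin\{v,v^+\}}m_w.
\]
These functions are $3$-Lipschitz and vanish at zero. The source move does not increase $\Phi_0$, by subadditivity. Edge moves from $0$ leave $r_1$ fixed. For $v\ne0$, a move that changes $m_v$ leaves $r_v$ fixed, changes $r_{v^+}$ at rate at most $1$, and decreases $\chi_v$ at rate $2$. So it does not increase $\Phi_v$.

On $\cH_w$, we have $\Phi_w=\Phi_{w^+}=\cV(r_{w^+})$. Indeed, $\chi_{w^+}=4t\ge\cV(r_{w^+})$ there. For $w\ne0$, we also have $\chi_w=0$ and $\cV(r_{w^+})\le\cV(r_w)$.

Now let $\theta\in\bar U_v$ and $\theta'\in\bar U_{v'}$ with $v\ne v'$, and put $\rho:=\|\theta-\theta'\|$. Since $m_v-m_{v'}\le0$ at $\theta'$, this difference is at most $\rho$ at $\theta$. Hence some $\theta^*$ in some $\cH_w$ is within $6\rho$ of $\theta$ and within $7\rho$ of $\theta'$.

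If $\{v,v'\}=\{w,w^+\}$, then $\Phi_v(\theta^*)=\Phi_{v'}(\theta^*)$. Otherwise one of $v,v'$ has zero mass at $\theta^*$ and maximal mass at a point within $7\rho$ of $\theta^*$. Then $t\le7\rho$ and $\|\theta^*\|\le5t\le35\rho$, so $|\Phi_v(\theta^*)-\Phi_{v'}(\theta^*)|\le210\rho$. In both cases,
\[
 |\Phi_v(\theta)-\Phi_{v'}(\theta')|\le18\rho+210\rho+21\rho\le250\rho.
\]
The $\Phi_v$ thus define one $250$-Lipschitz function on $\bigcup_v\bar U_v$. Extend it to the whole space with the same constant \cite{McS34}, and let $\Phi$ be the positive part of the extension. On $\cH_3\subset\bar U_3$, we have $\Phi=\cV(r_1)\ge(r_1)_1$. Comparing $\theta$ with a nearest point of $\cH_3$ gives $\Phi\ge3000\,G$.
\end{proof}

Traverse any move linearly in unit time, and use dots for derivatives along it. At almost every time, one of two cases holds. In the first, $\theta\in U_v$ and the move changes $m_v$, so $|\dot F|=1$ and $\dot\Phi\le0$. In the second, $|\dot F|\le\frac12+\frac3{12}=\frac34$ and $\dot\Phi\le750$. In both cases $\dot\Phi\le3000(1-|\dot F|)$. The increments over the move therefore satisfy
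\[
 |\Delta F|\le1,\qquad\Delta\Phi\le3000(1-|\Delta F|)\le3000\bigl(1-(\Delta F)^2\bigr).
\]
Nature replies $x=\Delta F$ to every move. Then $y=F(\theta)$ at all times, and the score is
\[
 G(\theta)-\sum(1-x^2)\le G(\theta)-\Phi(\theta)/3000\le0.
\]

\subsection{Step 5. Conclusion}

Apply Theorem~\ref{thm:embed} to obtain $\Lambda_s$. Since $\|f_s\|\le1$, we can use the same $K$, $M$ and $\eta$ for all $s$. For $s\in\mathbb N$, we have $R_0(\Lambda_s)>1$ if and only if $s\in S$. This proves (ii).

For (i), replace each of the four Lagrange numbers in a move arm by $\sqrt{3\omega_c}$. The construction then gives a semialgebraic family $(\Lambda_s)_{s\in\R}$, with the same equivalence for $s\in\mathbb N$. If $R_0$ were definable in an o-minimal structure, then $\{s:R_0(\Lambda_s)>1\}$ would be a finite union of points and intervals. The set $S$ would be finite or cofinite, which is false. \qed

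\section{Proof of Theorem~\ref{thm:pspace}}\label{app:pspace}

\subsection{Membership}

Restrict Nature to $[-k,k]$, and round its numbers down to multiples of $1/n$. Rounding keeps $\bar a$ a maximizer and changes each total cost by $O(k)$. The resulting finite game can be evaluated by depth-first search in space polynomial in $n$ and the input length. Since $W_n\le4k^2n$, the bounds in Theorem~\ref{thm:game} differ by at most $2k^2K/(n-K)$. Taking $n$ to be a large constant multiple of $k^3K$ determines $R_0$ to within $1/(3k)$.

\subsection{Hardness}

It is PSPACE-complete to decide the truth of
\[
 \exists X_1\forall Y_1\cdots\exists X_q\forall Y_q\ \Psi(X,Y),
\]
where the variables take values $\pm1$ and $\Psi$ is a disjunction of nonempty conjunctions of literals. This is the complement of the usual problem in conjunctive normal form \cite{SM73}.

\paragraph{The Score Game.}
The coordinates are registers $\theta^i\in\R^i$ and numbers $y_i$ for $i\in[q]$, together with a clock $\tau$. Put $b:=2q^2$. For each $l\le i$ and each sign, there is a move that adds $\pm1$ to $\theta^i_l$, adds $bx$ to $y_i$, and adds $b^{-2}$ to $\tau$.

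Write $\theta_l:=\theta^q_l$ and $\zeta:=\max_{l\le i}|\theta^i_l-\theta_l|$. Define the \emph{shortfalls}
\[
 |\theta_1|-|y_1|\qquad\text{and}\qquad\min\{|\theta_i|,|y_{i-1}|\}-|y_i|\quad(2\le i\le q).
\]
Give the literal $X_l=\pm1$ the value $\pm\theta_l$, and the literal $Y_l=\pm1$ the value $\pm y_l$. The value of a conjunction is the least value of its literals. Let $g_0$ be the maximum of all shortfalls and all values of conjunctions of $\Psi$, and put
\[
 g:=g_0-2\zeta-\tau.
\]
Each shortfall is a maximum of at most four minima of linear forms, and $-\zeta$ is a minimum of $O(q^2)$ forms. The game thus has polynomial size.

\paragraph{False Formulas Give Safe Games.}
Let $Y_i=f_i(X_1,\dots,X_i)$ be a strategy that always falsifies $\Psi$. For $w\in\R^i$, put
\[
 \phi_i(w):=f_i(\sgn w)\min_l|w_l|,\qquad\sgn0:=1.
\]
This function is $1$-Lipschitz in the supremum norm. That is clear for two points with the same signs. If $w_l$ and $w'_l$ have different signs, then $|\phi_i(w)-\phi_i(w')|\le|w_l|+|w'_l|=|w_l-w'_l|$.

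Nature can therefore maintain $y_i=\phi_i(\theta^i)$ with replies $|x|\le1/b$. In particular, $\sum x^2\le\tau$. Replacing each $y_i$ by $\phi_i(\theta_1,\dots,\theta_i)$ changes $g_0$ by at most $2\zeta$. After this replacement, all shortfalls vanish. No conjunction has positive value, since it would then be satisfied by $X=\sgn\theta$ and $Y=f(X)$. So $g_0\le2\zeta$, and the score is never positive.

\paragraph{True Formulas Give Winnable Games.}
Fix a positive integer $t$. For $i=1,\dots,q$, the learner chooses $X_i$ by a winning strategy against $Y_l:=\sgn y_l$, $l<i$. It then writes $t(X_1,\dots,X_i)$ into register $i$. Later moves do not alter $y_i$. After $n=tq(q+1)/2\le tq^2$ moves, we have $\zeta=0$ and $\tau\le t/(4q)$.

If no shortfall exceeds $t/(2q)$, induction gives $|y_i|\ge t-it/(2q)\ge t/2$ for all $i$. A satisfied conjunction then has value at least $t/2$. In either case $g_0\ge t/(2q)$, so the score is at least $t/(4q)\ge n/(4q^3)$.

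By Theorem~\ref{thm:embed}, false formulas give $R_0\le1$, and true formulas give $R_0\ge1+1/k$ for a polynomially bounded $k$ that also bounds the means. \qed

\begin{thebibliography}{99}\small
\bibitem{ABH11} J. Abernethy, P. Bartlett and E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT, 2011.
\bibitem{Aga17} M. Agarwal. PSPACE hardness of approximating the capacity of Markoff channels with noiseless feedback. arXiv:1703.08625, 2017.
\bibitem{Aga18} M. Agarwal. Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels. arXiv:1804.05977, 2018.
\bibitem{AMP95} E. Asarin, O. Maler and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. \emph{Theoret. Comput. Sci.} 138, 1995.
\bibitem{ABM10} J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.
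\bibitem{Bla56} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.
\bibitem{CL16} A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
\bibitem{Che59} H. Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.} 30, 1959.
\bibitem{Deg23} R. Degenne. On the existence of a complexity in fixed budget bandit identification. COLT, 2023.
\bibitem{vdD98} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{For68} G. D. Forney. Exponential error bounds for erasure, list, and decision feedback schemes. \emph{IEEE Trans. Inform. Theory} 14, 1968.
\bibitem{GK16} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
\bibitem{Gol26} M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
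\bibitem{HHT26a} Y. Huang, Y. Hou and V. Y. F. Tan. Bayesian best-arm identification with abstention: A polynomial-to-exponential phase transition. arXiv:2606.29203, 2026.
\bibitem{HHT26b} Y. Huang, Y. Hou and V. Y. F. Tan. Bayesian fixed-confidence best-arm identification with abstention. arXiv:2610.30384, 2026.
\bibitem{KKS13} Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
\bibitem{KNM19} D. Kartik, A. Nayyar and U. Mitra. Fixed-horizon active hypothesis testing. arXiv:1911.06912, 2019.
\bibitem{KCG16} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{KTH22} J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS, 2022.
\bibitem{Mat93} Y. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
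\bibitem{McS34} E. J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40, 1934.
\bibitem{NAV13} S. Nitinawarat, G. Atia and V. V. Veeravalli. Controlled sensing for multihypothesis testing. \emph{IEEE Trans. Automat. Control} 58, 2013.
\bibitem{Qin22} C. Qin. Open problem: Optimal best arm identification with fixed budget. COLT, 2022.
\bibitem{SS78} A. Salomaa and M. Soittola. \emph{Automata-Theoretic Aspects of Formal Power Series}. Springer, 1978.
\bibitem{SM73} L. Stockmeyer and A. Meyer. Word problems requiring exponential time. STOC, 1973.
\bibitem{Vij25} S. Vijayan. Towards minimax optimal algorithms for active simple hypothesis testing. arXiv:2504.19014, 2025.
\bibitem{Wil96} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.
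\bibitem{WCP11} M. Wolf, T. Cubitt and D. P\'erez-Garc\'{\i}a. Are problems in quantum information theory (un)decidable? arXiv:1111.5425, 2011.
\bibitem{YI79} H. Yamamoto and K. Itoh. Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback. \emph{IEEE Trans. Inform. Theory} 25, 1979.
\bibitem{Zin03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}

\end{document}
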